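# Data Cleansing without Side Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Data cleansing removes the training instances that are estimated to harm one evaluation metric. Every metric sees only part of a generative model's behavior, so the improvement may come at the expense of something that was not measured. We show that the choice of removal rule controls this risk. Suppose each instance is kept with probability exponential in its negated influence score. For a smooth convex target metric and a stable step size, we prove that the cleansed dataset is, up to a vanishing error, at least as good as an i.i.d. sample cleansed with exact population influences, **under every convex metric**. The bound holds in finite samples, allows arbitrary contamination, and does not depend on the dimension, the data distribution, or the test metric. On clean data, no integral probability metric worsens by more than a factor $1+\tilde O(N^{-1/4})$. For realizable GANs with nonconvex parametrizations, cleansing for one metric makes the limiting error of the generator stochastically smaller under every symmetric quasi-convex loss. Conversely, the usual removal of top-ranked instances can lose a factor $N^{1/4}$, every other smooth positive rule violates the dataset guarantee, and direct fine-tuning on the metric violates the generator guarantee.

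## I. Introduction

Influence estimation predicts how a model changes when a training instance is removed [2], [3]. Terashita, Ohashi, and Hara [1] extended it to generative adversarial networks (GANs). They score each instance by its influence on a metric such as the Fréchet inception distance (FID), delete the top-ranked instances, and retrain.

In their experiments, cleansing for one metric also improved others, including coverage. They identify the lack of a guarantee for this effect as the main limitation of their method, and warn that removal may destroy diversity. The issue is basic to data cleansing. If only the target metric mattered, one could optimize it directly.

A guarantee faces two difficulties. (i) The test metric is unknown. It may be nonsmooth, sensitive to rare modes, or too rich for a uniform central limit theorem, as the Wasserstein distance is in high dimension. (ii) The scores are computed from the very instances being removed and from a noisy validation set, so the surviving instances are dependent.

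We resolve both with one structural fact. After *exponential cleansing*, a few more instances can be deleted, **each with the same probability**, so that the remainder is statistically indistinguishable from an i.i.d. sample. An i.i.d. dataset is therefore a cleansed dataset plus mean-zero noise, and Jensen's inequality handles all convex metrics at once.

The contributions are the following.

- We prove a dimension-free, finite-sample guarantee for all convex metrics, for any fixed number of cleansing rounds (Theorem 1).
- We prove that the implicit-differentiation score of [1], combined with exponential removal, improves the retrained generator in the sense of stochastic dominance (Theorem 2).
- We prove that top-ranked removal, other smooth removal rules, and direct fine-tuning do not have these properties (Theorem 3).

## Notation

For a distribution $R$ on the data space $\mathbb X$, write $Ru=\int u\,dR$. For $\mathcal S\subseteq[N]$, $\hat P_{\mathcal S}$ is the empirical distribution of $(x_j)_{j\in\mathcal S}$. Metrics of an empty sample are set to zero. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $M^+$ the pseudoinverse.

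## II. Preliminaries

### A. GANs and Influence Scores

The training instances $x_1,\dots,x_N$ are i.i.d. from $Q$. Validation instances are i.i.d. from the desired distribution $P$ and independent of the training data. The data are *clean* if $Q=P$.

A GAN with parameter $\theta=(\varphi,\psi)$ and independent latent samples $z_1,\dots,z_{N_z}$ is trained on $\mathcal S$ with the objective
$$V_{\mathcal S}(\varphi,\psi)=\hat P_{\mathcal S}\,f(D(\psi,\cdot))+\frac1{N_z}\sum_i g\big(D(\psi,G(\varphi,z_i))\big).$$
Its gradient field is $v_{\mathcal S}=(\nabla_\varphi V_{\mathcal S},-\nabla_\psi V_{\mathcal S})$.

Smaller metric values are better throughout. An *influence score* is a function $s$ such that removing $x_j$ changes the *target metric* by $-(s(x_j)-\hat P_{\mathcal S}s)/|\mathcal S|$ to first order.

**Definition 1.** *Exponential cleansing* with step size $\alpha>0$ keeps each $x_j$ independently with probability $\exp(-\alpha(s(x_j)-s_{\min}))$. Here $s_{\min}$ is the infimum of $s$ over $\mathbb X$ in Section III and its minimum over the training set in Section IV.

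### B. Test Metrics

**Definition 2.** A *convex metric* is a measurable function $F$ from distributions on $\mathbb X$ to $[0,1]$ that is convex under mixtures.

When bounded, the following are convex metrics after an affine rescaling.

- Integral probability metrics (IPMs) $\sup_{u\in\mathcal U}|Ru-Pu|$, which include the 1-Wasserstein distance, maximum mean discrepancies (MMDs), and neural distances.
- FID, which is the value of a semidefinite program in which the first two moments enter linearly.
- The negated logarithm of the Inception score, and the negated log-likelihood under a kernel density estimate.
- The negated expected density and coverage [4]. Density is linear in $R$, and coverage averages concave terms $1-(1-R(B))^n$.

This list contains the population form of every metric used in [1].

## III. Guarantees for the Cleansed Dataset

This section considers generators that reproduce the mean of a feature map $h:\mathbb X\to\mathbb R^d$ on their training set. Examples are the ideal GAN and the linear quadratic GAN of [1]. The target metric is $\Phi(\mu,\nu)$, where $\mu$ and $\nu$ are the feature means of the generator and the validation data. Its influence score is $\langle\nabla_\mu\Phi,h(x)\rangle$.

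### A. Cleansing and Its Oracle

For $b\in\mathbb R^d$ let
$$w(x;b)=\exp\big(-\langle b,h(x)\rangle+\inf_y\langle b,h(y)\rangle\big).$$

**Algorithm 1.** Start from $\mathcal C_0=[N]$. For $k=0,\dots,K-1$:

1. Draw a fresh validation batch $y_{k,1},\dots,y_{k,m}$ with feature mean $\hat\nu_k$.
2. Set $\hat b_k=\alpha\nabla_\mu\Phi(\hat P_{\mathcal C_k}h,\hat\nu_k)$, or $\hat b_k=0$ if $\mathcal C_k$ is empty.
3. Form $\mathcal C_{k+1}$ by keeping each $j\in\mathcal C_k$ independently with probability $w(x_j;\hat b_k)$.

Return $\mathcal C=\mathcal C_K$. One-shot cleansing is the case $K=1$.

The *oracle* uses exact population influences. Starting from $Q_0=Q$, it is defined by
$$\mu_k=Q_kh,\quad b_k=\alpha\nabla_\mu\Phi(\mu_k,Ph),\quad w_k=w(\cdot;b_k),\quad Q_{k+1}\propto w_kQ_k .$$
After $k$ rounds its survivors are i.i.d. from $Q_k$, and their expected fraction is $\zeta_k=Q(w_0\cdots w_{k-1})$. The oracle cannot overfit, because its rule does not depend on any sample.

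**Assumption 1.** $\|h\|\le1$ and $N/L\le m\le LN$. Let $\mathcal M$ be the closed convex hull of $h(\mathbb X)$. The function $\Phi$ is $C^2$ near $\mathcal M\times\mathcal M$. On $\mathcal M\times\mathcal M$ it satisfies $\|\nabla\Phi\|\le L$ and $0\preceq\nabla^2\Phi\preceq LI$, and its Hessian is $L$-Lipschitz.

This covers squared MMDs with any finite number of bounded features, and FID with bounded features and a ridge added to the covariances. No relation between $Q$ and $P$ is assumed.

At the point $(\mu_k,Ph)$, put $H_k=\nabla^2_{\mu}\Phi$ and $B_k=(H_k^{1/2})^+\nabla^2_{\mu\nu}\Phi$. Since $0\preceq\nabla^2\Phi\preceq LI$, the Schur complement criterion gives $\nabla^2_{\mu\nu}\Phi=H_k^{1/2}B_k$ and $\|B_k\|^2\le L$. Define
$$S_k=\alpha\Big(H_k^{1/2}\operatorname{Cov}_{Q_k}(h)H_k^{1/2}+\frac{N\zeta_k}{m}B_k\operatorname{Cov}_P(h)B_k^\top\Big).$$

**Assumption 2.** For some $\gamma>0$, $S_k\preceq(2-\gamma)I$ for all $k<K$.

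A sufficient condition is $\alpha L(1+N/m)\le2-\gamma$.

### B. Domination under All Convex Metrics

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and fix $A>0$. There is a constant $C=C(A,L,\alpha,K,\gamma)$ such that the following holds for $N\ge C$, with $\delta=N^{-1/4}\log^CN$ and a deterministic $\varepsilon\in[N^{-1/2},N^{-1/2}\log^CN]$.

Let $\mathcal O$ keep each $j\in[N]$ independently with probability $(1-\varepsilon)\prod_{k<K}w_k(x_j)$, so that it indexes an i.i.d. sample from $Q_K$.

(i) There is a random subset $\mathcal G\subseteq\mathcal C$ with two properties. Given the data and the whole run of Algorithm 1, all $j\in\mathcal C$ belong to $\mathcal G$ with the same probability, which is at least $1-\delta$. Moreover, for every measurable set $B$ of datasets,
$$\Pr[(x_j)_{j\in\mathcal G}\in B]\le(1+\delta)\Pr[(x_j)_{j\in\mathcal O}\in B]+N^{-A}.$$

(ii) For every convex metric $F$,
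$$\mathbb E F(\hat P_{\mathcal C})\le(1+\delta)\,\mathbb E F(\hat P_{\mathcal O})+N^{-A}.\tag{1}$$

The constant does not depend on $d$, $h$, $P$, $Q$, or $F$, and $F$ may change with $N$. If the generator outputs $\hat P_{\mathcal C}$ smoothed by a fixed kernel, (1) also bounds every convex metric of the generator, since smoothing is linear.

The bound controls upper tails as well, because $(F-c)_+$ is again convex. This gives a form that ignores any constant offset in $F$.

**Corollary 1.** In Theorem 1, if $\delta\le1$, then
$$\mathbb E F(\hat P_{\mathcal C})\le\mathbb E F(\hat P_{\mathcal O})+\sqrt{2\delta\operatorname{Var}F(\hat P_{\mathcal O})}+N^{-A}.$$

On clean data we can compare with the original dataset.

**Corollary 2.** Suppose also that $Q=P$ and $\nabla_\mu\Phi(Ph,Ph)=0$. After enlarging $C$, every countable class $\mathcal U$ of measurable $[0,1]$-valued functions satisfies
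$$\mathbb E\sup_{u\in\mathcal U}|\hat P_{\mathcal C}u-Pu|\le(1+\delta)\,\mathbb E\sup_{u\in\mathcal U}|\hat P_{[N]}u-Pu|+N^{-A}.$$

### C. Role of the Extra Deletions

In suitable coordinates, the sampling error $\Delta$ seen by the target metric has covariance $S$, and tilting by the scores corresponds to the map $\Delta\mapsto(I-S)\Delta$. For an independent $\xi\sim\mathcal N(0,2I-S)$, the vector $(I-S)\Delta-S\xi$ has covariance $S$ again. Cleansing is thus the drift of a reversible Ornstein–Uhlenbeck step, and the extra deletions supply the missing noise.

Restoring the covariance says nothing about a general $F$. The main step of the proof (Lemma 2) shows that the noise restores the law of the *entire dataset*, up to a likelihood ratio close to one.

### D. Size of the Improvement

**Proposition 1.** Suppose Assumption 1 holds.

(a) If $\alpha L\le1$, $\Phi\ge0$, $\Phi(Ph,Ph)=0$, and $\mathrm{KL}(P\|Q)<\infty$, then $\mathrm{KL}(P\|Q_k)$ is nonincreasing in $k$ and
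$$\Phi(Q_Kh,Ph)\le\mathrm{KL}(P\|Q)/(\alpha K).$$

(b) Let $K=1$ and let $N\to\infty$ with $N/m$ and the model fixed. For a bounded function $u$, put $c=\operatorname{Cov}_{Q_1}(h,u)$. Then $\sqrt N(\hat P_{\mathcal C}u-Q_1u)$ converges to a centered normal law with variance
$$\operatorname{Var}_{Q_1}(u)/\zeta_1-\alpha\,c^\top H_0^{1/2}(2I-S_0)H_0^{1/2}c.\tag{2}$$

Part (a) is the standard mirror descent bound [5]. If a fraction $p$ of the data is clean, then $\mathrm{KL}(P\|Q)\le\log(1/p)$, whatever the remaining data are.

The first term of (2) is the oracle's variance. Under Assumption 2, estimated influences are therefore strictly better than exact ones whenever $H_0c\ne0$. The threshold 2 is sharp: if $H_0$ and $\operatorname{Cov}_{Q_1}(h)$ are invertible and $\|S_0\|>2$, then (2) exceeds the oracle's variance for some $u$.

## IV. Guarantees for the Retrained Generator

We now allow general parametrized networks. We use the population Jacobian $J$ of the gradient field, but we do not need the positive definiteness assumed for it in [1].

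### A. Setting

**Assumption 3.** The data are clean, $N/N_z\to\rho<\infty$, and $f'(0)=-g'(0)$. There is a point $\theta^*=(\varphi^*,\psi^*)$ at which $G(\varphi^*,z)\sim P$, $D(\psi^*,\cdot)\equiv0$, and $J$ is invertible. Near $\theta^*$, the per-sample losses are $C^2$ in $\theta$, and their first two derivatives have square-integrable envelopes.

**Assumption 4.** The target metric is $E(\varphi,\hat\nu)$, where $E$ is $C^2$ with a local minimum at $(\varphi^*,\nu^*)$. The validation statistic $\hat\nu$ is independent of the training and latent samples, and $\sqrt N(\hat\nu-\nu^*)$ converges in law to a centered Gaussian vector $W$.

The linear quadratic GAN on nondegenerate Gaussian data, with the Fréchet distance as target, satisfies both assumptions.

The trained parameter is the zero of $v_{\mathcal S}$ in a small fixed ball around $\theta^*$. It exists and is unique with probability tending to one. Let $\hat\theta$ and $\hat J$ be the trained parameter and its empirical Jacobian on the full data. We use the score
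$$s(x)=\nabla_\varphi E(\hat\varphi,\hat\nu)^\top(\hat J^{-1})_{\varphi\psi}\nabla_\psi f(D(\hat\psi,x)).$$
This is $-N$ times the estimator AID-EIGEM of [1], with the exact inverse in place of the Neumann series. Let $\tilde\varphi$ be the generator retrained after one round of exponential cleansing, with the same latent samples. Define
$$\beta(x)=f'(0)(J^{-1})_{\varphi\psi}\nabla_\psi D(\psi^*,x),\qquad\Sigma=\operatorname{Cov}_P(\beta),$$
$$H=\nabla_\varphi^2E,\qquad Z=-H^+\nabla^2_{\varphi\nu}E\,W,\qquad\Omega=(1+\rho)\Sigma+\operatorname{Cov}Z,$$
with all derivatives taken at $\theta^*$ or $(\varphi^*,\nu^*)$.

### B. Stochastic Dominance

**Theorem 2.** Suppose Assumptions 3 and 4 hold and $\alpha\|H^{1/2}\Omega H^{1/2}\|<2(1+\rho)$. Then $\sqrt N(\hat\varphi-\varphi^*)$ and $\sqrt N(\tilde\varphi-\varphi^*)$ converge in law to centered Gaussian vectors $X$ and $\tilde X$, and
$$\operatorname{Cov}X-\operatorname{Cov}\tilde X=\alpha\,\Sigma H^{1/2}\big[2(1+\rho)I-\alpha H^{1/2}\Omega H^{1/2}\big]H^{1/2}\Sigma\succeq0.\tag{3}$$
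Consequently, $\Pr[\mathcal L(\tilde X)>t]\le\Pr[\mathcal L(X)>t]$ for every $t$ and every even quasi-convex function $\mathcal L$.

A $C^2$ test metric minimized at $\varphi^*$ with Hessian $H'$ corresponds to $\mathcal L(x)=\frac12x^\top H'x$. None of its limiting quantiles increases, and the mean of its limit law strictly decreases unless $H'\Sigma H=0$.

### C. Role of the Discriminator

Cleansing acts on the generator as a gradient step preconditioned by $\Sigma$. At the equilibrium, real and latent sampling noise both enter through the discriminator, with proportional covariances. The generator's error therefore has covariance $(1+\rho)\Sigma$, a multiple of the preconditioner. This match makes (3) positive semidefinite for every target metric.

## V. Necessity of the Exponential Rule

Parts (a) and (b) below use $\mathbb X=[-1,1]$, $h(x)=x$, and $\Phi=\frac12(\mu-\nu)^2$. The centered score is $s(x)=(x-\hat\mu)(\hat\mu-\hat\nu)$, where $\hat\mu$ is the training mean.

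**Theorem 3.**

(a) *Top-ranked removal.* Let $Q=P$ be uniform, and remove the $n_h<N$ instances with the highest scores. There is an IPM whose expectation increases by a factor of at least $\sqrt{n_h}/8$.

(b) *Other smooth rules.* Keep $x_j$ independently with probability $\tau(s(x_j))$, where $\tau:\mathbb R\to[0,1]$ is positive and $C^1$ on $(-1,1)$. If $\log\tau$ is not affine on $(-1,1)$, there are $Q$, $P$, and a convex metric $F$ with
$$\liminf_{N\to\infty}\mathbb EF(\hat P_{\mathcal C})/\mathbb EF(\hat P_{\mathcal O})>1.$$
Here $\mathcal O$ applies $\tau$ to the population score, with any additional thinning $\varepsilon\to0$.

(c) *Fine-tuning.* Under Assumption 3, let $\Sigma$ be invertible, and replace cleansing by the update $\hat\varphi-\Lambda\nabla_\varphi E(\hat\varphi,\hat\nu)$. Unless $\Lambda$ is a multiple of $\Sigma$, there are quadratic target and test metrics for which the mean of the limiting test error strictly increases.

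In (a), moving the mean by its standard error requires $n_h$ of order at least $\sqrt N$, so the loss is of order at least $N^{1/4}$. It occurs because an entire tail of the distribution is erased, which is the loss of diversity anticipated in [1].

## VI. Related Work: Data Selection and Variance Reduction

### A. Selection by Influence

Wang et al. [6] introduced linear and sigmoid sampling probabilities as alternatives to thresholded influence. They bound the sensitivity of a worst-case risk over a $\chi^2$ ball. Randomizing the removal is their idea, and Theorem 3(b) identifies which smooth rule admits the guarantee (1).

Jung et al. [7] select fine-tuning data while controlling off-target drift, whereas our rule uses no description of the off-target behavior. Inane et al. [8] prove lower bounds for competing with the best subset in hindsight, a different benchmark from our oracle. Driss et al. [9] find empirically that using target data to weight the training set can beat fine-tuning on it.

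### B. Balancing and Convex Order

Calibrating a sample to known moments is a classical way to reduce variance [10]. The closest results concern marginal balancing. Albertus and Berthet [11] analyze the raked empirical process under entropy conditions. Liu et al. [12] prove finite-sample mean squared error bounds for a fixed test function on a finite space.

Formula (2) belongs to this tradition, and it parallels the fact that estimated propensity scores can beat true ones [13]. Theorem 2 combines such a calculation with standard GAN asymptotics [14] and Anderson's inequality [15]. Theorem 1 goes further by comparing the laws of whole unweighted datasets, with no entropy or smoothness condition on the test metric.

The model for Theorem 1 is Hoeffding's convex comparison of sampling with and without replacement [16]. Hargé [17] proved a convex comparison for log-concave tilts of Gaussian measures. For signings of fixed vectors, Harshaw et al. [18] give covariance and sub-Gaussian guarantees, and Ercan [19] studies the convex order. Our proof borrows the forward and reverse density comparison used for auxiliary-variable gradient samplers [20]. We know of no earlier guarantee for influence-based cleansing that covers all convex metrics.

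## VII. Current Limitations and Future Directions

On contaminated data, Theorem 1 compares with an i.i.d. sample from $Q_K$. Under the conditions of Proposition 1(a), $Q_K$ is no worse than $Q$ in the target metric and in KL divergence, but it may be worse in other metrics. Fresh validation batches also matter, since many rounds on one batch would fit that batch's noise.

Theorem 2 is asymptotic and assumes a realizable, nondegenerate equilibrium. Neither theorem guarantees an improvement for arbitrary non-convergent deep GAN training. We have not optimized the rate $N^{-1/4}$ or the constants, which can be large when $\alpha LK$ is large. The rule remains to be tested experimentally.

## VIII. Conclusion

An exponentially cleansed dataset is, up to a vanishing error, an i.i.d. dataset with some of its noise removed. This fact protects all convex metrics, including those not yet designed. Top-ranked removal lacks this property, and switching to the exponential rule requires no additional influence computation.

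## Appendix: Theoretical Results

### A. Proof of Theorem 1

Let $\ell=\log N$, with $N$ large. Implicit constants depend only on $(A,L,\alpha,K,\gamma)$, and $\tilde O$ hides powers of $\ell$. "With high probability" (w.h.p.) means outside an event of probability $O(N^{-A-1})$.

We use two dimension-free concentration bounds.

- If independent centered vectors in a Hilbert space have norms at most $b$ and total second moment at most $v^2$, their sum has norm $O(v\sqrt\ell+b\ell)$ w.h.p. This is Bernstein's inequality [21].
- If $\xi$ is a centered Gaussian vector with covariance at most $2I$ and $M$ is a fixed matrix, then $\|M\xi\|=O(\sqrt\ell\,\|M\|_F)$ w.h.p.

Write $X\lhd Y$ if, for all measurable $B$,
$$\Pr[X\in B]\le e^{\tilde O(N^{-1/4})}\Pr[Y\in B]+O(N^{-A-1}).$$
By integrating over level sets, the same inequality holds for expectations of $[0,1]$-valued functions. The relation is therefore preserved by mixtures and by applying a common Markov kernel. It can be chained a bounded number of times.

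**Lemma 1.** Let $\varepsilon\ge N^{-1/2}$ and $n=O(N)$. Let $X,Y\in\{0,1\}^n$ each have independent coordinates, with means $p_j$ and $p_j'$ respectively. If $p'_j\in[\frac12,1-\frac\varepsilon2]$ and $|p_j-p_j'|=\tilde O(1/N)$ for all $j$, then $X\lhd Y$.

*Proof.* The log-likelihood ratio is a sum of independent terms of size $\tilde O(1/(N\varepsilon))$. Under the law of $X$, each has mean and variance $O((p_j-p'_j)^2/\varepsilon)=\tilde O(N^{-3/2})$. By Bernstein's inequality, the sum is $\tilde O(N^{-1/4})$ w.h.p. ∎

**Lemma 2.** Let $\omega_1,\dots,\omega_n$ be independent with laws $P_j$, where $n=O(N)$. Let $a_j=a_j(\omega_j)\in\mathbb R^d$ be centered with $\|a_j\|=O(N^{-1/2})$. Put $\Delta=\sum_ja_j$, and assume $S=\operatorname{Cov}\Delta\preceq(2-\gamma)I$.

Let $\varepsilon=\ell^p/\sqrt N$ with $1\le p\le K+1$, let $q=1-\varepsilon$, and let $\chi$ clip to $[-\varepsilon/2,\varepsilon/2]$. Draw an independent $\xi\sim\mathcal N(0,2I-S)$ and set
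$$U=\Delta+\xi,\qquad t_j=\langle a_j,U\rangle.$$
Let $\mathcal K$ keep each $j$ independently with probability $q(1-\chi(t_j))$, and let $\mathcal K^\circ$ keep each $j$ independently with probability $q$. Then
$$\big(\mathcal K,(\omega_j)_{j\in\mathcal K}\big)\lhd\big(\mathcal K^\circ,(\omega_j)_{j\in\mathcal K^\circ}\big).$$

*Proof.* Let $\Gamma=2I-S$, let $\phi$ be the density of $\mathcal N(0,\Gamma)$, and let $\Delta'=\sum_{j\in\mathcal K}a_j$. With respect to $\prod_jP_j$, Lebesgue measure, and counting measure, $(\omega,U,\mathcal K)$ has density
$$p_\to=\phi(U-\Delta)\prod_{j\in\mathcal K}q(1-\chi(t_j))\prod_{j\notin\mathcal K}(\varepsilon+q\chi(t_j)).$$
We compare it with
$$p_\leftarrow=\phi(U+\Delta')\;q^{|\mathcal K|}\prod_{j\notin\mathcal K}(\varepsilon+q\chi(t_j)).$$

*Marginal of $p_\leftarrow$.* Let $\mathcal V$ be the set of $U$ such that $|P_j\chi(\langle a_j(\cdot),U\rangle)|\le N^{-2}$ for all $j$. Restrict $p_\leftarrow$ to $U\in\mathcal V$. Integrating out a deleted $\omega_j$ gives a factor of at most $\varepsilon+N^{-2}$. Integrating out $U$ afterwards gives a factor of at most one. So the marginal of $(\mathcal K,(\omega_j)_{j\in\mathcal K})$ is at most $e^{nN^{-2}/\varepsilon}=e^{O(N^{-1/2})}$ times the law obtained from $\mathcal K^\circ$.

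It remains to show that, w.h.p. under $p_\to$, we have $U\in\mathcal V$ and $\log(p_\to/p_\leftarrow)\le\tilde O(N^{-1/4})$.

*Clipping is rare.* W.h.p. $\|\Delta\|=O(\sqrt\ell)$. Condition on such data. For any fixed $\omega'$, the variable $t=\langle a_j(\omega'),U\rangle$ is Gaussian with mean $O(\sqrt{\ell/N})$ and variance $O(1/N)$. Since $\varepsilon\ge\ell/\sqrt N$, both $\Pr[|t|>\varepsilon/2]$ and $\mathbb E|t-\chi(t)|$ are at most $e^{-c\ell^2}$ for some $c>0$.

Because $a_j$ is centered, $|P_j\chi(t)|\le P_j|t-\chi(t)|$. Fubini's theorem, Markov's inequality, and a union bound give $U\in\mathcal V$ w.h.p. Likewise, no $t_j$ is clipped w.h.p.

*An exact formula.* Define $e=\sum_{j\notin\mathcal K}a_j-SU$, so that $2U+\Delta'-\Delta=\Gamma U-e$. Then
$$\log\frac{\phi(U-\Delta)}{\phi(U+\Delta')}=\tfrac12\langle\Delta+\Delta',\Gamma^{-1}(2U+\Delta'-\Delta)\rangle=\tfrac12\langle\Delta+\Delta',U-\Gamma^{-1}e\rangle.$$
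Also $\frac12\langle\Delta+\Delta',U\rangle=\sum_{j\in\mathcal K}t_j+\frac12\sum_{j\notin\mathcal K}t_j$. When nothing is clipped, this yields
$$\log\frac{p_\to}{p_\leftarrow}=\sum_{j\in\mathcal K}\big[t_j+\log(1-t_j)\big]+\frac12\sum_{j\notin\mathcal K}t_j-\frac12\langle\Delta+\Delta',\Gamma^{-1}e\rangle.\tag{4}$$

*The first two terms cancel.* Given $(\omega,U)$, deletions are independent with probabilities $\varepsilon+qt_j\le2\varepsilon$. So $\tilde O(\sqrt N)$ indices are deleted w.h.p. Since $|t_j|\le\varepsilon$, the first term of (4) equals $-\frac12\sum_{j=1}^nt_j^2+\tilde O(N^{-1/2})$.

The sum $\sum_{j\notin\mathcal K}t_j$ has conditional mean $\varepsilon\langle\Delta,U\rangle+q\sum_jt_j^2$ and conditional variance $\tilde O(N^{-1/2})$. Moreover, $\langle\Delta,U\rangle=\|\Delta\|^2+\langle\Delta,\xi\rangle=\tilde O(1)$ w.h.p. By Bernstein's inequality, the second term of (4) equals $\frac12\sum_jt_j^2+\tilde O(N^{-1/4})$ w.h.p.

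*The last term is small.* With $\hat S=\sum_ja_ja_j^\top$,
$$e=\sum_j\big(\mathbf 1_{j\notin\mathcal K}-\varepsilon-qt_j\big)a_j+\varepsilon\Delta+(q\hat S-S)(\Delta+\xi).$$
Given $(\omega,U)$, the first sum is centered with total second moment $O(\varepsilon)$, so it is $\tilde O(N^{-1/4})$ w.h.p. Bernstein's inequality in the Frobenius norm, together with $\|S\|_F\le\operatorname{tr}S=O(1)$, gives $\|q\hat S-S\|_F=\tilde O(N^{-1/2})$ w.h.p. As $\xi$ is independent of $\hat S$, the other two terms are $\tilde O(N^{-1/2})$ w.h.p.

Finally, $\|\Gamma^{-1}\|\le1/\gamma$, and $\|\Delta'\|=\tilde O(1)$ because only $\tilde O(\sqrt N)$ indices are deleted. Hence (4) is $\tilde O(N^{-1/4})$ w.h.p. ∎

**Proof of Theorem 1.** Let $\mathcal R$ denote the data and all the randomness of Algorithm 1. Note that $\zeta_k\ge e^{-2\alpha LK}$. Define
$$a_k(x)=\sqrt{\frac{\alpha}{N\zeta_k}}\,H_k^{1/2}(h(x)-\mu_k),\qquad a_k'(y)=\frac{\sqrt{\alpha N\zeta_k}}m\,B_k(h(y)-Ph),$$
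$$\Delta_k(\mathcal S)=\sum_{j\in\mathcal S}a_k(x_j)+\sum_{i=1}^ma'_k(y_{k,i}).$$
Every summand has norm $O(N^{-1/2})$.

*Step 1: linearizing the rule.* Let $\mathcal O_k$ be the oracle's survivors after $k$ rounds, coupled to $\mathcal C_k$ by using the same uniform variables for the coins. We claim that $|\mathcal C_k\triangle\mathcal O_k|=O(\sqrt{N\ell})$ w.h.p. This is trivial for $k=0$.

Assume the claim for $k$. Concentration for the independent oracle sample and validation batch shows that w.h.p.
$$\Big\|\sum_{j\in\mathcal C_k}(h(x_j)-\mu_k)\Big\|+\big||\mathcal C_k|-N\zeta_k\big|+N\|\hat\nu_k-Ph\|=O(\sqrt{N\ell}).\tag{5}$$
Thus $\|\hat b_k-b_k\|=O(\sqrt{\ell/N})$. Since $w$ is 2-Lipschitz in $b$, round $k$ creates $O(\sqrt{N\ell})$ new discrepancies w.h.p. This proves the claim.

By the definition of $w$,
$$\log\frac{w(x;\hat b_k)}{w_k(x)}=\kappa_k-\langle\hat b_k-b_k,h(x)-\mu_k\rangle,$$
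where $\kappa_k$ does not depend on $x$ and $|\kappa_k|\le2\|\hat b_k-b_k\|$. A Taylor expansion of $\nabla_\mu\Phi$ and (5) give, uniformly in $x$,
$$w(x;\hat b_k)=w_k(x)\exp\big(\kappa_k-\langle a_k(x),\Delta_k(\mathcal C_k)\rangle+O(\ell/N)\big).\tag{6}$$
Call $\mathcal R$ *good* if (5) holds for all $k<K$. In that case $\kappa_k=O(\sqrt{\ell/N})$ and $\|\Delta_k(\mathcal C_k)\|=O(\sqrt\ell)$.

*Step 2: the extra deletions.* For $0\le k\le K$, let $\varepsilon_k=\ell^{k+1}/\sqrt N$ and $q_k=1-\varepsilon_k$, and let $\chi_k$ clip at $\pm\varepsilon_k/2$. Let $\mathcal O_k^\circ$ keep each element of $\mathcal O_k$ independently with probability $q_0\cdots q_{k-1}$. For $k<K$, $\Delta_k(\mathcal O^\circ_k)$ is a sum of $N+m$ independent centered vectors, and its covariance $S^\circ_k$ satisfies $S^\circ_k\preceq S_k$.

Start from $\mathcal I_0=[N]$ and write $\mathcal G_k=\mathcal C_k\cap\mathcal I_k$. For $k<K$, draw an independent $\xi_k\sim\mathcal N(0,2I-S_k^\circ)$ and put
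$$\eta_k=\xi_k+\Delta_k(\mathcal G_k)-\Delta_k(\mathcal C_k),\qquad r_{k,j}=\kappa_k+\langle a_k(x_j),\eta_k\rangle.$$
Form $\mathcal I_{k+1}$ by keeping each $j\in\mathcal I_k$ with probability $q_k(1-\chi_k(r_{k,j}))\in[1-2\varepsilon_k,1]$, using fresh independent coins.

Condition on a good $\mathcal R$. For $k\ge1$, we have $|[N]\setminus\mathcal I_k|=O(N\varepsilon_{k-1})$ outside an event of probability $e^{-c\sqrt N}$. Hence $\|\eta_k-\xi_k\|=O(\ell^k)$, which is also true for $k=0$. Consequently, outside an event of probability $e^{-c\ell^2}$,
$$|r_{k,j}|\le\varepsilon_k/2\quad\text{and}\quad|\langle a_k(x_j),\Delta_k(\mathcal G_k)+\xi_k\rangle|\le\varepsilon_k/2\quad\text{for all }j,k.\tag{7}$$

*Step 3: equalizing the inclusion probabilities.* Let $\pi_{k,j}=\Pr[j\in\mathcal I_k\mid\mathcal R]$. We always have $1-\pi_{k,j}\le2\sum_{i<k}\varepsilon_i$. We claim that for good $\mathcal R$,
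$$\max_j\pi_{k,j}-\min_j\pi_{k,j}=\tilde O(1/N).\tag{8}$$
This is trivial for $k=0$. If it holds for $k$, then by (5),
$$\mathbb E[\eta_k\mid\mathcal R]=(\pi_{k,1}-1)\sum_{j\in\mathcal C_k}a_k(x_j)+\sum_{j\in\mathcal C_k}(\pi_{k,j}-\pi_{k,1})a_k(x_j)=\tilde O(N^{-1/2}).$$
The variable $r_{k,j}$ has conditional second moment $O(1)$. So (7) and the Cauchy–Schwarz inequality give $\mathbb E[\chi_k(r_{k,j})\mid\mathcal R]=\kappa_k+\tilde O(1/N)$. In the identity
$$\pi_{k+1,j}=q_k\Big(\pi_{k,j}-\mathbb E[\chi_k(r_{k,j})\mid\mathcal R]+\mathbb E[\mathbf 1_{j\notin\mathcal I_k}\chi_k(r_{k,j})\mid\mathcal R]\Big),$$
the last expectation is $O(\varepsilon_k^2)$. This proves (8) for $k+1$.

Now form $\mathcal G$ by keeping each $j\in\mathcal G_K$ independently with probability $q_K\min_i\pi_{K,i}/\pi_{K,j}$. For every $\mathcal R$, good or not, each $j\in\mathcal C$ lies in $\mathcal G$ with conditional probability exactly
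$$\pi=q_K\min_i\pi_{K,i}=1-\tilde O(N^{-1/2}).$$

*Step 4: the law of $\mathcal G$.* For an index set $\mathcal S$, let $x|_{\mathcal S}$ be the $N$-tuple whose $j$th entry is $x_j$ if $j\in\mathcal S$ and a blank otherwise. We prove $x|_{\mathcal G_k}\lhd x|_{\mathcal O_k^\circ}$ by induction. The two sides are equal for $k=0$.

Condition on the data, all earlier rounds, the $k$th validation batch, and $\xi_k$. The elements of $\mathcal G_k$ then pass to $\mathcal G_{k+1}$ independently. By (6) and (7), w.h.p. they do so with probabilities
$$w_k(x_j)\big[q_k(1-\chi_k(t_j))+\tilde O(1/N)\big],\qquad t_j=\langle a_k(x_j),\Delta_k(\mathcal G_k)+\xi_k\rangle.$$
The bracket lies in $[0,1]$, so this is a thinning by the bracket followed by a thinning by $w_k$. Let $\mathsf T_k$ be the same transition without the error term, including the draws of the validation batch and $\xi_k$. It is a Markov kernel acting on $x|_{\mathcal G_k}$ alone. Then
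$$x|_{\mathcal G_{k+1}}\lhd\mathsf T_k(x|_{\mathcal G_k})\lhd\mathsf T_k(x|_{\mathcal O^\circ_k})\lhd x|_{\mathcal O^\circ_{k+1}}.$$
The first relation is Lemma 1, and the second is the induction hypothesis. For the third, apply Lemma 2 to the $N$ entries of $x|_{\mathcal O_k^\circ}$ together with the $m$ validation instances, giving blanks the vector $0$. Then discard the validation instances and thin by $w_k$.

By (8), the final thinning has probabilities $q_K+\tilde O(1/N)$ w.h.p. One more application of Lemma 1 gives $x|_{\mathcal G}\lhd x|_{\mathcal O}$ with $1-\varepsilon=q_0\cdots q_K$. This proves (i).

*Step 5: Jensen's inequality.* Suppose $\mathcal C$ is nonempty. Equal inclusion probabilities give
$$\hat P_{\mathcal C}=\mathbb E\Big[\frac{|\mathcal G|}{\pi|\mathcal C|}\,\hat P_{\mathcal G}\;\Big|\;\mathcal R\Big].$$
The weights have conditional mean one and are at most $1/\pi$, and $\mathcal G$ takes finitely many values. Since $F$ is convex and nonnegative,
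$$F(\hat P_{\mathcal C})\le\pi^{-1}\,\mathbb E[F(\hat P_{\mathcal G})\mid\mathcal R].$$
This also holds when $\mathcal C$ is empty. Taking expectations and using $x|_{\mathcal G}\lhd x|_{\mathcal O}$ proves (ii). ∎

**Proof of Corollary 1.** Let $Y=F(\hat P_{\mathcal O})$, with variance $\sigma^2$. For $c\ge0$, applying (1) to $(F-c)_+$ gives
$$\mathbb EF(\hat P_{\mathcal C})\le c+(1+\delta)\mathbb E(Y-c)_++N^{-A}.$$
For $c<0$ this follows from the case $c=0$. Take $c=\mathbb EY-t$ with $t>0$. The inequality $y_+\le(y+t)^2/(4t)$ bounds the right side by $\mathbb EY+\delta t+(1+\delta)\sigma^2/(4t)+N^{-A}$. Optimizing over $t$ finishes the proof. ∎

**Proof of Corollary 2.** Here every $w_k$ equals 1. By Jensen's inequality, $\mathbb E\sup_u|\sum_{j\le n}(u(x_j)-Pu)|$ is nondecreasing in $n$. So a sample of size $n\le N$ has expected IPM at most $N/n$ times that of the full sample. Finally, $|\mathcal O|\ge(1-2\varepsilon)N$ outside an event of probability $e^{-c\sqrt N}$. Apply (1) with $A+1$ in place of $A$. ∎

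### B. Proof of Proposition 1

**Lemma 3.** Let $w:\mathbb X\to[0,1]$ satisfy $Qw>0$, and let $Q_w\propto wQ$. Given the data, let $\mathcal C$ keep each $j$ independently with probability
$$p_j=w(x_j)\big(1+\kappa-\langle r(x_j),\Delta\rangle/\sqrt N\big)+o_P(N^{-1/2}),$$
uniformly in $j$, where $r$ is bounded, $\Delta=O_P(1)$, and $\kappa=O_P(N^{-1/2})$. Let $\mathcal O$ use the probabilities $w(x_j)$ and the same uniform variables. Then for bounded $u$,
$$\sqrt N(\hat P_{\mathcal C}u-\hat P_{\mathcal O}u)=-\langle\operatorname{Cov}_{Q_w}(r,u),\Delta\rangle+o_P(1).$$

*Proof.* We may assume $Q_wu=0$. The sum $\sum_ju(x_j)(\mathbf 1_{j\in\mathcal C}-\mathbf 1_{j\in\mathcal O})$ has conditional variance $O_P(\sqrt N)$. By the law of large numbers, its conditional mean is $-\sqrt N\langle Q(wur),\Delta\rangle+o_P(\sqrt N)$. Both sets have size $N(Qw+o_P(1))$, and $\sum_{j\in\mathcal O}u(x_j)=O_P(\sqrt N)$. Dividing by the sizes gives the claim. ∎

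*Part (a).* Write $\Phi_k=\Phi(\mu_k,Ph)$. For any $R$ with $\mathrm{KL}(R\|Q)<\infty$, the definition of $Q_{k+1}$ gives
$$\langle b_k,\mu_{k+1}-Rh\rangle=\mathrm{KL}(R\|Q_k)-\mathrm{KL}(R\|Q_{k+1})-\mathrm{KL}(Q_{k+1}\|Q_k).$$
Pinsker's inequality gives $\|\mu_{k+1}-\mu_k\|^2\le2\,\mathrm{KL}(Q_{k+1}\|Q_k)$. By smoothness, convexity, and $\alpha L\le1$,
$$\alpha\big(\Phi_{k+1}-\Phi(Rh,Ph)\big)\le\mathrm{KL}(R\|Q_k)-\mathrm{KL}(R\|Q_{k+1}).$$
Taking $R=Q_k$ shows that $\Phi_k$ is nonincreasing. Taking $R=P$ gives the monotonicity of the divergence, and summing over $k$ gives the bound.

*Part (b).* Equation (6) does not use Assumption 2. So Lemma 3 applies with $r=\sqrt\alpha H_0^{1/2}(h-\mu_0)$ and $\Delta=\Delta_0([N])$. By the central limit theorem, $\sqrt N(\hat P_{\mathcal O}u-Q_1u)$ and $\Delta$ are jointly asymptotically normal. Their limiting covariances are $\operatorname{Var}_{Q_1}(u)/\zeta_1$ and $S_0$, and their cross-covariance is $\sqrt\alpha H_0^{1/2}c$. This yields (2). ∎

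### C. Proof of Theorem 2

Let $\hat P_z$ be the empirical distribution of the points $G(\varphi^*,z_i)$, which are i.i.d. from $P$. Since $D(\psi^*,\cdot)\equiv0$ and $g'(0)=-f'(0)$,
$$v_{\mathcal S}(\theta^*)=\big(0,\;-f'(0)(\hat P_{\mathcal S}-\hat P_z)\nabla_\psi D(\psi^*,\cdot)\big).$$

Suppose that $\mathcal S$ omits $o_P(N)$ indices and $v_{\mathcal S}(\theta^*)=O_P(N^{-1/2})$. By the envelope condition, $\partial_\theta v_{\mathcal S}$ converges in probability, uniformly near $\theta^*$, to the continuous population Jacobian. Thus $\theta\mapsto\theta-J^{-1}v_{\mathcal S}(\theta)$ is a contraction of a small ball with probability tending to one. Its fixed point is the trained parameter and satisfies
$$\varphi_{\mathcal S}-\varphi^*=(\hat P_{\mathcal S}-\hat P_z)\beta+o_P(N^{-1/2}).\tag{9}$$

For $\mathcal S=[N]$, this gives $X_N=\sqrt N(\hat\varphi-\varphi^*)\Rightarrow X\sim\mathcal N(0,(1+\rho)\Sigma)$. The Hessian of $E$ is positive semidefinite, so the range of $\nabla^2_{\varphi\nu}E$ lies in that of $H$. Hence
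$$\sqrt N\nabla_\varphi E(\hat\varphi,\hat\nu)=H(X_N-Z_N)+o_P(1),$$
where $Z_N\Rightarrow Z$ is independent of $X_N$.

Let $M\ge1$ be a square-integrable envelope. Uniformly in $j$,
$$\sqrt N\,s(x_j)=\langle H(X_N-Z_N),\beta(x_j)\rangle+o_P(1)M(x_j).$$
Since $\max_jM(x_j)=o_P(\sqrt N)$, we have $\max_j|s(x_j)|=o_P(1)$. The keep probabilities therefore tend to one uniformly, and
$$p_j=e^{\alpha s_{\min}}\big(1-\alpha s(x_j)+O(s(x_j)^2)\big).$$

Let $u$ be centered with $|u|=O(M)$. The coin noise in $N^{-1/2}\sum_{j\in\mathcal C}u(x_j)$ has conditional variance at most $\max_j(1-p_j)\,\hat P_{[N]}u^2=o_P(1)$. The quadratic remainder contributes $O_P(N^{-3/2}\sum_jM(x_j)^3)=o_P(1)$. Therefore
$$\sqrt N\hat P_{\mathcal C}u=\sqrt N\hat P_{[N]}u-\alpha\operatorname{Cov}_P(u,\beta)H(X_N-Z_N)+o_P(1).$$
Taking $u$ to be the centered coordinates of $\nabla_\psi f(D(\psi^*,\cdot))$ shows that (9) applies to $\mathcal C$. It gives
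$$\tilde X=X-\alpha\Sigma H(X-Z).$$
Computing the covariance of this vector yields (3).

By (3), $X$ has the law of $\tilde X$ plus an independent Gaussian vector. Anderson's inequality [15] states that $\Pr[\tilde X+y\in B]\le\Pr[\tilde X\in B]$ for a centered Gaussian $\tilde X$, a symmetric convex set $B$, and any $y$. Applying it to $B=\{\mathcal L\le t\}$ completes the proof. ∎

### D. Proof of Theorem 3

*Part (a).* Let $I_+$ and $I_-$ be the two end intervals of $[-1,1]$, each of probability $n_h/(4N)$. Let $F(R)=\max_\pm|R(I_\pm)-P(I_\pm)|$. The binomial variance gives $\mathbb EF(\hat P_{[N]})\le\sqrt{n_h}/N$.

The rule removes either the $n_h$ largest or the $n_h$ smallest points. By Markov's inequality, with probability at least $1/2$ the two intervals together contain at most $n_h$ points. One of them is then emptied, so $\mathbb EF(\hat P_{\mathcal C})\ge n_h/(8N)$.

*Part (b).* Choose $b\in(0,1)$ such that $\lambda=-\tau'/\tau$ is not constant on $[-b,b]$. Let $Q$ be uniform and let $P$ be the point mass at $-b$. Then
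$$s(x)=bx+(x-b)\hat\mu-\hat\mu^2.$$
So Lemma 3 applies with $w(x)=\tau(bx)$, $r(x)=\lambda(bx)(x-b)$, and $\Delta=\sqrt N\hat\mu$.

The function $r$ vanishes at $b$. If it were affine, $\lambda$ would be constant on $[-b,b]$. Let $u\neq0$ be the residual of $r$ after projection in $L^2(Q_w)$ onto the affine functions. Then
$$Q_wu=0,\qquad\operatorname{Cov}_{Q_w}(u,x)=0,\qquad\operatorname{Cov}_{Q_w}(r,u)=Q_wu^2>0.$$
Thus $\sqrt N\hat P_{\mathcal O}u$ and $\Delta$ are asymptotically independent normal variables. By Lemma 3, the limiting variance of $\sqrt N\hat P_{\mathcal C}u$ exceeds the oracle's by $(Q_wu^2)^2/3$.

Take $F(R)=|Ru|/\|u\|_\infty$. For the oracle, $\sqrt NF$ has bounded second moments, so its mean converges to that of the limit, with or without a vanishing extra thinning. For $\mathcal C$, Fatou's lemma bounds the lower limit of the mean by that of its limit. The strict inequality follows.

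*Part (c).* If $\Lambda$ is not a multiple of $\Sigma$, some $a\ne0$ is not an eigenvector of $\Sigma^{-1}\Lambda$. Choose $c$ with $c^\top\Sigma a=0$ and $c^\top\Lambda a\ne0$. Take the target metric $\frac12(a^\top(\varphi-\varphi^*))^2$ and the test metric $(c^\top(\varphi-\varphi^*))^2$.

After fine-tuning, the limiting error in direction $c$ is $c^\top X-(c^\top\Lambda a)\,a^\top X$. The two terms are uncorrelated because $c^\top\Sigma a=0$. The mean of the limiting test error therefore increases by $(1+\rho)(c^\top\Lambda a)^2\,a^\top\Sigma a>0$. ∎
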